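# Linear Speedup of Distributed SGD on Shared Data with a Fixed Communication Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsification, quantization and periodic averaging make distributed SGD cheaper, but on general convex objectives their total communication still grows with the length of training. We show that it need not grow at all when the nodes share the training data. Consider a convex objective in $N$ variables, smooth or Lipschitz, with light-tailed gradient noise. For all large $K$, we prove that $n$ nodes computing $K$ stochastic gradients each reach the optimal $\mathcal O(1/\sqrt{nK})$ error while each node broadcasts $\mathcal O(N\log^7(2nN))$ bits *over the entire run*. This budget is independent of $K$, of the accuracy and of the conditioning, and it is optimal up to the logarithmic factor. The algorithm runs in polynomial time and uses one-bit messages.

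## 1 Introduction

Data-parallel SGD uses $n$ nodes to solve

$$\min_{x\in\mathbb R^N} f(x):=\mathbb E_{\xi\sim\mathcal D}F(x;\xi).\tag{1}$$

It has *linear speedup* if $K$ gradient evaluations per node, made in parallel, give the accuracy of $nK$ evaluations on one machine. Jiang and Agrawal [1] showed that linear speedup survives sparse parameter averaging, gradient quantization and their combination. They also found that shared training data tolerate coarser quantization than partitioned data.

The question behind these results is how much communication linear speedup really requires. In [1], the total grows as a power of $K$. For smooth convex objectives, the minimax-optimal periodic method sends about $N(nK)^{1/4}$ numbers per node [5]. Cutting planes make the dependence on $K$ logarithmic, but send $N^2$ numbers [6].

**Contributions** We show that with shared data the price of linear speedup is fixed. A polylogarithmic number of bits per parameter suffices, however long training lasts. This holds for smooth convex objectives in every dimension (Theorem 3) and for non-smooth convex objectives (Corollary 1). A lower bound matches the budget up to logarithms (Theorem 4).

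The algorithm has two parts.

1. We design a momentum method that sees gradients only through very noisy sums over dyadic time intervals. The covariance of the noise is proportional to the momentum kernel, which keeps the noise from accumulating.
2. We sample these noisy sums from one-bit votes. On short intervals, every node can compute the votes itself from a common subsample of the mini-batch. Only the top $\mathcal O(\log(2nN))$ levels of the dyadic tree need any communication.

For non-convex objectives we do not obtain a fixed budget. There our bound depends on the amount of negative curvature, but not on the smoothness constant (Corollary 2).

## 2 Related Work

**Compression and Periodic Averaging** Quantization [2] combined with local steps gives linear speedup on convex objectives with about $N\sqrt{nK}$ bits per node [3]. When every sample loss is smooth, Iosub and Levy [4] reduce the total upload to $\mathcal O(N/\epsilon)$ coordinates at accuracy $\epsilon$. Woodworth *et al.* [5] prove that, with independent samples and large dimension, about $(nK)^{1/4}$ rounds are necessary and sufficient. Few rounds suffice under extra structure, such as strong convexity with smooth Hessians [7], or smooth sample losses that permit variance reduction [8, 9]. We assume neither.

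**Bit Complexity** For private datasets and isotropic sub-Gaussian noise, Salgia *et al.* [6] give a cutting-plane method with $\tilde{\mathcal O}(N^2)$ bits per node and state a matching lower bound. Corollary 1 shows that shared data face no such barrier. With arbitrarily partitioned data, the number of bits must diverge as $\epsilon\to0$ [10, 11]. Theorem 4 adapts known bounds for mean estimation [12, 13]. Tyurin [14] proves non-convex lower bounds for random sparsifiers.

**Techniques** We use the following earlier ideas.

- Noisy dyadic sums come from differential privacy [15].
- Matching noise to memory is the fluctuation–dissipation relation [16].
- Our epoch uses a randomized midpoint [17] and restarts, as in Hamiltonian descent [18]. Its warm-up analysis follows [19].
- The acceptance rule is an exponential Bernoulli factory [20]. Related rules give high-accuracy samplers from stochastic gradients [21].
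- Compression with a prescribed error law is channel simulation [22].

## 3 Analysis of Tree Momentum and One-Bit Gaussian Sampling

### 3.1 Notation and Assumptions

**Notation**

- $\|\cdot\|$ is the Euclidean norm.
- $\mathcal N(a,s^2)$ is the Gaussian on $\mathbb R^N$ with mean $a$ and covariance $s^2\mathrm{Id}$.
- $K$ is the number of single-sample gradient evaluations per node. The nodes work in lockstep, so $K$ is also the parallel gradient time.
- $C$ denotes absolute constants, and $\tilde{\mathcal O}$ hides logarithms of the parameters.

**Assumptions**

- The training data are shared. The samples $\xi$ are i.i.d., and any node can evaluate $\nabla F(x;\xi)$ on any of them.
- The nodes have a common random seed and communicate by broadcast. They know the problem constants and compute with real numbers.
- The stochastic gradient is unbiased and light-tailed:
$$\mathbb E\nabla F(x;\xi)=\nabla f(x),\qquad \mathbb E\exp\big(\|\nabla F(x;\xi)-\nabla f(x)\|^2/\sigma^2\big)\le e\quad\forall x.\tag{2}$$

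Condition (2) bounds the variance by $\sigma^2$. The noise may be anisotropic and may depend on $x$. For non-smooth $f$, the symbol $\nabla f$ denotes a subgradient.

### 3.2 Tree Momentum

We first ignore communication. Let $\phi$ be $1$-strongly convex and $\kappa$-smooth, with minimum $\phi(x^\circ)=0$ and a stochastic gradient satisfying (2). An epoch starts from a bound $\Phi$ on the expected error and makes $W=2^J$ steps.

Repeated halving of $\{1,\dots,W\}$ gives the dyadic intervals of depths $\ell=0,\dots,J$. If $I$ is a right half, $I^-$ denotes the corresponding left half. For the mini-batch gradients $g_t$, write $S_I=\sum_{t\in I}g_t$.

For an integer $\lambda\ge1$, put
$$\beta_0=1,\qquad \beta_\ell=\frac{\lambda}{(\ell+\lambda)^2}\quad(\ell\ge1),\qquad b_\ell=\beta_0+\dots+\beta_\ell\le2.$$
With a small absolute constant $c$, set
$$\eta=\frac{100}{W^2},\quad \tau=\frac{c\Phi}{N\lambda},\quad \rho^2=\frac{c\Phi}{\kappa NW},\quad \gamma=\frac{c}{\kappa+\sigma^2/\Phi},\quad T=\Big\lceil\frac{4^{-\lambda}}{c\gamma}\Big\rceil.\tag{3}$$

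---

**Algorithm 1** One epoch of tree momentum

**Require:** point $x$, bound $\Phi$, parameters $\lambda$ and $W$, mini-batch size $M$

1. Repeat $T$ times: add $\mathcal N(0,2\gamma\tau)$ noise to $x$, record $x$, and take a single-sample SGD step with learning rate $\gamma$. Let $y_0$ be a uniformly chosen recorded point.
2. For $t=1,\dots,W$, perform Lines 3–6.
3. For every dyadic interval $I$ that starts at $t$, with depth $\ell$, draw $w_I\sim\mathcal N(-\eta b_{\ell-1}S_{I^-},\,\eta\tau\beta_\ell)$ if $I$ is a right half. Otherwise draw $w_I\sim\mathcal N(0,\eta\tau\beta_\ell)$.
4. Set $u_t=\sum_{I\ni t}w_I$ and $x_t=y_{t-1}+\theta_tu_t$, with $\theta_t$ uniform on $[0,1]$.
5. Let $g_t$ be the average stochastic gradient at $x_t$ over $M$ fresh samples.
6. Draw $y_t\sim\mathcal N\big(y_{t-1}+u_t-(1-\theta_t)\eta b_Jg_t,\ \rho^2\big)$.
7. Return $y_t$ for a uniform $t\in\{1,\dots,W\}$.

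---

**Convergence Rate** One epoch removes a constant fraction of the error.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $\mathbb E\phi(x)\le\Phi$ and*
$$W^2\ge\frac{1000\kappa^{3/2}}{c},\qquad M\ge\frac{100\sigma^2}{c\Phi W},\tag{4}$$
*then the output $y$ of Algorithm 1 satisfies $\mathbb E\phi(y)\le0.96\,\Phi$.*

Each random vector $w_I$ may displace the iterate by a distance comparable, up to logarithms, to all the progress made during $I$. A bound that charged for this noise at every step would be useless. Our proof tracks relative entropy to a Gibbs measure, and pays for the noise once per epoch.

### 3.3 One-Bit Gaussian Sampling

Now let $M=nm$, and let each node evaluate $m$ samples of each mini-batch. Node $i$ knows its own average $g_t^{(i)}$ and the sums $S_I^{(i)}$. No node knows $S_I=\frac1n\sum_iS_I^{(i)}$.

After a known shift and scaling, each data-dependent draw in Lines 3 and 6 has law $\mathcal N(\omega S_I,1)$ for a known scalar $\omega$. It is enough to produce such draws.

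A *public estimate* of $S_I$ is formed as follows. For each $t\in I$, the seed selects a uniform subset of $r\le m$ samples from the whole mini-batch of step $t$. Every node averages their gradients at $x_t$ and sums over $t$. Given the mini-batches and the query points, this estimate is unbiased for $S_I$. It needs no communication.

Below, $\operatorname{clip}$ is projection onto $[-1,1]$, and $C_1$ is an absolute constant.

---

**Algorithm 2** Sampling $\mathcal N(\omega S_I,1)$

**Require:** $I$, $\omega$, $r$, an integer $k\ge1$, a deterministic bound $v\ge\omega^2\sigma^2|I|/r$

1. Set $s=\lceil C_1k^2v\rceil$. Let $X_0$ be $\omega$ times a public estimate.
2. A *vote* on a vector $z$ is a bit that equals $1$ with probability $\frac12+\frac12\operatorname{clip}\big(\langle X-X_0,z\rangle/\sqrt s\big)$. Here $X$ is drawn afresh for each vote:
   - If $s=1$, then $X$ is $\omega$ times a new public estimate. Every node computes the vote.
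   - If $s>1$, then $X=\omega S_I^{(i)}$ for a uniformly random node $i$, which broadcasts the vote.
3. Draw $z\sim\mathcal N(0,1)$ and take a $\mathrm{Poisson}(2)$ number of votes. Accept $z$ if none of them is $0$. Repeat until $z_1,\dots,z_s$ have been accepted.
4. Return $X_0+(z_1+\dots+z_s)/\sqrt s$.

---

All random choices come from the seed, so all nodes obtain the same output.

**Theorem 2.** *Consider one draw in an exact run of Algorithm 1. Given the samples and the history, let $d$ be the total variation distance between the output of Algorithm 2 and $\mathcal N(\omega S_I,1)$. For a suitable $C_1$,*
$$\mathbb Ed\le6s\,8^{-k}.$$
*The number of votes is bounded by a function of the seed whose mean is at most $15s$. If $s=1$, nothing is communicated.*

## 4 Fixed-Budget SGD (FBSGD)

Suppose the initial point has $\phi(x)\le\Phi_0$, and fix a tolerance $\delta\in(0,1/2)$. Set $\lambda=\lceil C_2\log(nN/\delta)\rceil$ for a large absolute constant $C_2$. Let $W=2^J$ be the least power of two that satisfies the first condition in (4) and
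$$W\ge\min\big\{\kappa,\ 20(J+\lambda)\sqrt{C_1nN\kappa}\big\}.\tag{5}$$

FBSGD runs Algorithm 1 with $\Phi=\Phi_0,\,0.96\Phi_0,\,0.96^2\Phi_0,\dots$ as long as $\Phi>1$.

- **While $\Phi\ge n$,** every node runs the whole epoch on the same samples, without communication. These epochs use the least $M$ allowed by (4), and $\lceil\log_2(2\kappa)\rceil$ in place of $\lambda$.
- **While $\Phi<n$,** every node runs Line 1 on the same samples. The mini-batches are split among the nodes, with the least $m$ for which $M=nm$ satisfies (4). Data-dependent draws use Algorithm 2 with the parameters below.

| Draw | $r$ | $k$ | $v$ |
|---|---|---|---|
| Line 3, depth $\ell$ | $\lceil\beta_\ell m\rceil$ | $\ell+\lambda$ | $4nN\lambda\,2^{-\ell}\beta_\ell^{-2}$ |
| Line 6 | $m$ | $J+\lambda$ | $400nN\kappa/W^2$ |

For convex $f$, we apply this procedure after adding a quadratic regularizer.

**Convergence Rate** Our main result is the following.

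**Theorem 3.** *Under the assumptions in §3.1, let $f$ be convex and $L$-smooth, with a minimizer of norm at most $D$. Let $\epsilon>0$ and $\kappa=1+LD^2/\epsilon$. With probability at least $0.99$, FBSGD returns $\hat x$ with $f(\hat x)-f^*\le\epsilon$. Each node makes*
$$K=\mathcal O\Big(\frac{\sigma^2D^2}{n\epsilon^2}+\frac{\kappa}{nN}\Big)+\tilde{\mathcal O}\Big(\kappa^{3/4}+\min\{\kappa,\sqrt{nN\kappa}\}\Big)\tag{6}$$
*gradient evaluations and broadcasts at most*
$$\mathcal O\big(N\log^7(2nN)\big)\tag{7}$$
*bits. The expected arithmetic cost per node is $\mathcal O(NK+nN^2\log^7(2nN))$.*

**Linear Speedup** All terms in (6) after the first are $\tilde{\mathcal O}(\kappa)$. For large $K$, the error is therefore $\mathcal O(\sigma D/\sqrt{nK})$, with no logarithmic loss. Up to logarithms, this regime begins no later than it does for full-communication mini-batch SGD. None of $K,\epsilon,L,D,\sigma$ appears in (7).

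The same budget covers non-smooth losses.

**Corollary 1.** *Let $f$ be convex and $G$-Lipschitz, with a minimizer of norm at most $D$, and let $\epsilon\le GD$. The accuracy and communication guarantees of Theorem 3 hold with*
$$K=\mathcal O\Big(\frac{(G+\sigma)^2D^2}{n\epsilon^2}\Big)+\tilde{\mathcal O}\Big(N^{3/8}\Big(\frac{GD}\epsilon\Big)^{3/2}+n^{1/2}N^{3/4}\frac{GD}\epsilon\Big).$$

**Non-Convex Objectives** Suppose $f$ is $L$-smooth and $f+\frac\varrho2\|\cdot\|^2$ is convex, where $0<\varrho\le L$. The choice $\varrho=L$ is always valid. Write $x^+=\arg\min_y\{f(y)+\varrho\|y-x\|^2\}$, so that $\nabla f(x^+)=2\varrho(x-x^+)$.

**Corollary 2.** *Let $f(0)-\inf f\le\Delta$ and $\epsilon\le\varrho\Delta$. With probability at least $0.99$, the nodes can find $\hat x$ with $\|\nabla f(\hat x^+)\|^2\le\epsilon$, using*
$$K=\mathcal O\Big(\frac{\varrho\Delta\sigma^2}{n\epsilon^2}\Big)+\tilde{\mathcal O}\Big(\frac{L\Delta}\epsilon\Big)$$
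*evaluations and $\mathcal O(PN\log^7(2nNP))$ bits per node, where $P=\lceil C\varrho\Delta/\epsilon\rceil$.*

## 5 Optimality of the Budget

Consider protocols in which the seed designates at most $K$ public samples and at most $K$ private samples per node. The next speaker and the end of the protocol are determined by the seed, the public samples and the previous bits. Node 1 produces the output. FBSGD belongs to this class, because Theorem 2 lets the seed list in advance every public estimate that could be needed.

**Theorem 4.** *Let $K\ge\sigma^2/(L^2D^2)$. Suppose such a protocol broadcasts at most $B$ bits in total and has error at most $\epsilon$ with probability $0.99$ on every instance of Theorem 3. Then*
$$\epsilon\ge\frac{\sigma D}{125}\sqrt{\frac{N}{K(N+B)}}.$$

Linear speedup thus requires $N+B=\Omega(nN)$. Once $n$ exceeds a constant, the average node must send $\Omega(N)$ bits.

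## 6 Conclusion

For convex objectives on shared data, linear speedup costs $N$ bits per node up to a factor polylogarithmic in $nN$, whatever the length of training. The result counts broadcast bits, so each node receives about $n$ times what it sends. We have not optimized the logarithms and report no experiments. We leave open whether (7) is achievable under bounded variance alone, or when nodes cannot evaluate the same sample.

## References

[1] P. Jiang, G. Agrawal. A linear speedup analysis of distributed deep learning with sparse and quantized communication. NeurIPS, 2018.

[2] D. Alistarh et al. QSGD. NeurIPS, 2017.

[3] F. Haddadpour et al. Federated learning with compression. AISTATS, 2021.

[4] R. Iosub, K. Levy. Do compress, feel uncompressed. arXiv:2612.32490.

[5] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

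[6] S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.

[7] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

[8] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR, 2017.

[9] T. Dahan et al. Local MixVR. arXiv:2606.01128.

[10] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[11] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[12] M. Braverman et al. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[13] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

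[14] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[15] C. Dwork et al. Differential privacy under continual observation. STOC, 2010. P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.

[16] R. Kubo. The fluctuation-dissipation theorem. Rep. Prog. Phys., 1966.

[17] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

[18] Q. Fu, A. Wibisono. Hamiltonian descent algorithms for optimization. 2025.

[19] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. JMLR, 2019.

[20] S. Dughmi et al. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

[21] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. 2026.

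[22] P. Harsha et al. The communication complexity of correlation. CCC, 2007. M. Hegazy et al. Compression with exact error distribution for federated learning. AISTATS, 2024.

[23] A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. 2008.

[24] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[25] D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM J. Optim., 2019.

[26] R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.

# Supplemental Materials

## A Proofs

We use three standard inequalities. Throughout, $\operatorname{Ent}$ denotes differential entropy and $\mathcal W_2$ the quadratic Wasserstein distance.

**Inequality 1** (from the tail bound in [23]). If Euclidean martingale differences satisfy $\mathbb E[\exp(\|e_i\|^2/\sigma^2)\mid\text{past}]\le e$, then for every integer $k\ge1$,
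$$\mathbb E\|e_1+\dots+e_j\|^{2k}\le(Ckj\sigma^2)^k.$$

**Inequality 2** (Donsker–Varadhan). For laws $\mu,\Pi$ and a function $\Psi\ge0$,
$$\mathbb E_\mu\Psi\le\tau\,\mathrm{KL}(\mu\|\Pi)+\tau\ln\mathbb E_\Pi e^{\Psi/\tau}.$$

**Inequality 3** (heat flow, see [19]). Let $\mu,\nu$ have finite second moments, let $\operatorname{Ent}\nu$ be finite, and let $\mu'=\mu*\mathcal N(0,2a)$. Then
$$\mathcal W_2^2(\mu',\nu)\le\mathcal W_2^2(\mu,\nu)+2a(\operatorname{Ent}\mu'-\operatorname{Ent}\nu).$$

***Proof of Theorem 1.*** In this proof, the constants $C$ do not depend on $c$. Let $\pi\propto e^{-\phi/\tau}$ and
$$\mathcal F(\mu)=\tau\,\mathrm{KL}(\mu\|\pi)=\mathbb E_\mu\phi-\tau\operatorname{Ent}\mu+\text{const}.$$
For $0<a\le1$, convexity gives $\phi(x^\circ+az)\le a\phi(x^\circ+z)$. A change of variables then gives $\int e^{-a\phi/\tau}\le a^{-N}\int e^{-\phi/\tau}$, that is,
$$\mathbb E_\pi e^{(1-a)\phi/\tau}\le a^{-N}.\tag{8}$$
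With $a=1/2$, Inequality 2 yields
$$\mathbb E_\mu\phi\le2\mathcal F(\mu)+2N\tau.\tag{9}$$

*Step 1: the warm-up.* Condition on the input $x$. Let $\alpha=2^{-\lambda}$, and let $\nu$ be the law of $(1-\alpha)x+\alpha Y$ with $Y\sim\pi$. We have $\mathbb E_\nu\phi\le\phi(x)+\mathbb E_\pi\phi$ and $\operatorname{Ent}\nu=\operatorname{Ent}\pi+N\ln\alpha$. Using also strong convexity and (9) for $\pi$,
$$\mathcal F(\nu)\le\phi(x)+N\tau\lambda,\qquad \mathcal W_2^2(\delta_x,\nu)\le\alpha^2\big(4\phi(x)+8N\tau\big).$$

Let $\mu_j$ be the law of the $j$th recorded point, and couple it optimally with $\nu$. Recall that $\|\nabla\phi\|^2\le2\kappa\phi$. By convexity, the following SGD step increases $\mathcal W_2^2(\cdot,\nu)$ by at most
$$-2\gamma(\mathbb E_{\mu_j}\phi-\mathbb E_\nu\phi)+\gamma^2(2\kappa\mathbb E_{\mu_j}\phi+\sigma^2).$$
Apply Inequality 3 to the noise steps, sum over $j$, and use (9):
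$$\frac{1-2\gamma\kappa}{T}\sum_{j=1}^T\mathcal F(\mu_j)\le\mathcal F(\nu)+\frac{\mathcal W_2^2(\delta_x,\nu)}{2\gamma T}+\frac{\gamma\sigma^2}2+2\gamma\kappa N\tau.$$
Now average over $x$ and insert (3). Since $\mathcal F$ is convex under mixtures,
$$\mathcal F(\operatorname{Law}y_0)\le(1+Cc)\Phi.\tag{10}$$

*Step 2: the dynamics preserve volume.* Define the $W\times W$ matrix
$$\Sigma=\sum_I\beta_{\operatorname{depth}(I)}\mathbf 1_I\mathbf 1_I^\top.$$
It is positive definite, its diagonal entries equal $b_J$, and $\Sigma\succeq\mathbf 1\mathbf 1^\top$.

Let $\zeta_t$ be the sum of the centered Gaussian parts of $w_I$ over $I\ni t$. The matrix $\zeta\in\mathbb R^{W\times N}$ with these rows has independent Gaussian columns of covariance $\eta\tau\Sigma$.

For $j<t$, exactly one right half $I$ has $t\in I$ and $j\in I^-$. If its depth is $\ell$, then $\Sigma_{tj}=b_{\ell-1}$. Hence
$$u_t=\zeta_t-\eta\sum_{j<t}\Sigma_{tj}g_j.$$
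Set $Z^0=\zeta$ and $Z^t=Z^{t-1}-\eta\Sigma\mathbf e_tg_t^\top$, and let subscripts denote rows. Then $u_t=Z^{t-1}_t$. Step $t$ applies three maps to $(y,Z)$:
$$y\leftarrow y+\theta_tZ_t,\qquad Z\leftarrow Z-\eta\Sigma\mathbf e_tg_t(y)^\top,\qquad y\leftarrow y+(1-\theta_t)Z_t+\rho z_t.$$
Here $z_t$ is the standard Gaussian used in Line 6.

Fix the mini-batches and all $\theta_t,z_t$, which are independent of $(y_0,\zeta)$. Each map translates one variable by a function of the other, so it is a bijection preserving Lebesgue measure. Conditioning cannot increase entropy, so
$$\operatorname{Ent}(y_t,Z^t)\ge\operatorname{Ent}(y_0,Z^0).$$
All second moments are finite because $\phi$ is smooth.

Define
$$\mathcal H(y,Z)=\phi(y)+\frac1{2\eta}\operatorname{tr}(Z^\top\Sigma^{-1}Z),\qquad \Pi=\pi\otimes\operatorname{Law}\zeta\ \propto\ e^{-\mathcal H/\tau}.$$
Write $\mathcal H_t=\mathbb E\mathcal H(y_t,Z^t)$ and $\mathcal F_t=\tau\,\mathrm{KL}(\operatorname{Law}(y_t,Z^t)\|\Pi)$. The entropy inequality and (10) give
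$$\mathcal F_t\le(1+Cc)\Phi+\mathcal H_t-\mathcal H_0.\tag{11}$$

*Step 3: relative entropy controls the iterates.* Write $\phi_t=\mathbb E\phi(y_t)$, $S_t=g_1+\dots+g_t$ and $H=1.01\Phi$. If $q^\top\Sigma q\le1$, then $\mathbb E\exp(\|q^\top\zeta\|^2/(4\eta\tau))\le2^{N/2}$. Inequality 2 and (8) with $a=0.001$ therefore give
$$0.999\,\phi_t+\frac1{4\eta}\mathbb E\|q^\top Z^t\|^2\le\mathcal F_t+8N\tau.$$

We may take $q=\mathbf e_j/\sqrt2$. We may also take $q=\Sigma^{-1}\mathbf 1$, since $\Sigma\succeq\mathbf 1\mathbf 1^\top$. For this second choice, $q^\top Z^t=q^\top\zeta-\eta S_t^\top$, so
$$\frac\eta8\mathbb E\|S_t\|^2\le\frac1{4\eta}\mathbb E\|q^\top Z^t\|^2+\frac{N\tau}4.$$
For small $c$, the bound $\mathcal F_t\le1.005\Phi$ consequently implies
$$\eta\,\mathbb E\|S_t\|^2\le8(H-\phi_t),\qquad \mathbb E\|Z^t_j\|^2\le8\eta(H-\phi_t)\quad\forall j.\tag{12}$$

*Step 4: the energy is almost conserved.* Let $h=\sqrt{\eta\kappa}$. Condition (4) says that
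$$Wh^3\le c,\qquad \eta\sigma^2/M\le c\Phi/W.$$
Assume (12) at time $t-1$, and write $y=y_{t-1}$ and $u=u_t$. Put $p=\nabla\phi(y+u)$ and $d=\nabla\phi(x_t)-p$. Then $\|d\|\le\kappa\|u\|$ and $\|p\|\le\sqrt{2\kappa\phi(y)}+\kappa\|u\|$. Hence
$$\eta\mathbb E\|d\|^2\le Ch^4\Phi,\qquad \eta\mathbb E\|p\|^2\le Ch^2\Phi,\qquad \eta\mathbb E\|g_t\|^2\le Ch^2\Phi+\frac{c\Phi}W.\tag{13}$$

The quadratic part of $\mathcal H$ changes by exactly $-\langle g_t,u\rangle+\frac{\eta b_J}2\|g_t\|^2$. Because $\theta_t$ is uniform,
$$\mathbb E\langle g_t,u\rangle=\mathbb E[\phi(y+u)-\phi(y)].$$
Smoothness gives
$$\phi_t\le\mathbb E\phi(y+u)-\eta b_J\mathbb E\big[(1-\theta_t)\langle p,p+d\rangle\big]+\frac\kappa2\big(4\eta^2\mathbb E\|g_t\|^2+\rho^2N\big).$$
Add the two contributions, using $\mathbb E\|g_t\|^2\le\mathbb E\|p+d\|^2+\sigma^2/M$. The $\|p\|^2$ terms cancel because $p$ is independent of $\theta_t$. This leaves
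$$\mathcal H_t-\mathcal H_{t-1}\le\eta b_J\,\mathbb E\Big[\theta_t\langle p,d\rangle+\frac{\|d\|^2}2+\frac{\sigma^2}{2M}\Big]+2h^2\eta\,\mathbb E\|g_t\|^2+\frac{\kappa\rho^2N}2.$$
By (13) and (3), the right side is at most $C(h^3+c/W)\Phi\le2Cc\Phi/W$. For small $c$, induction using (11) proves $\mathcal F_t\le1.005\Phi$, and hence (12), for all $t\le W$.

*Step 5: contraction.* Convexity and smoothness at $x_t$ give
$$\phi(y_{t-1})\le\langle\nabla\phi(x_t),y_{t-1}-x^\circ\rangle+\frac\kappa2\|u_t\|^2.$$
Take expectations and sum by parts:
$$\sum_{t=1}^W\phi_{t-1}\le\mathbb E\langle S_W,y_W-x^\circ\rangle-\sum_{t=1}^W\mathbb E\langle S_t,y_t-y_{t-1}\rangle+CWh^2\Phi.$$
By (12) and strong convexity, the first term is at most $\sqrt{8H/\eta}\sqrt{2H}=0.4WH$.

Next, $y_t-y_{t-1}=Z_t^t+\theta_t\eta b_Jg_t+\rho z_t$, and $z_t$ is independent of $S_t$. By (12), (13) and $h\le c^{1/3}$,
$$|\mathbb E\langle S_t,y_t-y_{t-1}\rangle|\le8(H-\phi_t)+Cc^{1/3}\Phi.$$
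Since $\phi_W\le H$ and $1/W\le\sqrt c$, we obtain
$$\frac9W\sum_{t=1}^W\phi_t\le(8.4+Cc^{1/3})H\le8.5H$$
for small $c$. Finally, $8.5\cdot1.01/9<0.96$. $\square$

***Proof of Theorem 2.*** Condition on the samples, the history and $X_0$. Put $a=(X-X_0)/\sqrt s$. Its mean is $\bar a=(\omega S_I-X_0)/\sqrt s$. Define
$$\psi(z)=\mathbb E_a\operatorname{clip}\langle a,z\rangle,\qquad \psi'(z)=\langle\bar a,z\rangle,\qquad \chi^2=\mathbb E_{a,z}\big(|\langle a,z\rangle|-1\big)_+^2.$$
Each vote equals $1$ with probability $(1+\psi(z))/2$, so $z$ is accepted with probability $e^{\psi(z)-1}$. An accepted vector thus has the standard Gaussian law tilted by $e^\psi$. Tilting by $e^{\psi'}$ gives exactly $\mathcal N(\bar a,1)$.

Both $\psi$ and $\psi'$ are odd, so both normalizing constants are at least $1$. The total variation distance between the two laws is therefore at most
$$\mathbb E_z|e^\psi-e^{\psi'}|\le\|\psi-\psi'\|_{L^2}\big(e+e^{\|\bar a\|^2}\big)\le\chi\big(e+e^{\|\bar a\|^2}\big).$$
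If $\|\bar a\|\le1$, this is at most $6\chi$. If $\|\bar a\|>1$, Jensen's inequality gives $\chi^2\ge\mathbb E(|\zeta|-1)_+^2>0.15$ for a scalar standard normal $\zeta$. The bound $6\chi$ then holds trivially.

Replacing the $s$ accepted vectors by independent $\mathcal N(\bar a,1)$ vectors makes the output exactly $\mathcal N(\omega S_I,1)$. Hence $\mathbb Ed\le6s\,\mathbb E\chi$.

Now remove the conditioning. In an exact run, the subsets and the node index used by Algorithm 2 are independent of the trajectory. Fix them. Each of $X$ and $X_0$ differs from $\omega\sum_{t\in I}\nabla\phi(x_t)$ by $\omega/r'$ times a sum of $r'|I|$ martingale differences, where $r'\in\{r,m\}$. Inequality 1 gives $\mathbb E\|X-X_0\|^{2k}\le(Ckv)^k$. For large $C_1$, it follows that
$$\mathbb E\chi^2\le\mathbb E\langle a,z\rangle^{2k}\le(2Ck^2v/s)^k\le64^{-k}.$$

A proposal with Poisson count zero is always accepted. The number of votes before the $s$th zero count depends only on the seed. By Wald's identity, its mean is $2e^2s<15s$. $\square$

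**Lemma 1.** *The output of FBSGD on $\phi$ is within total variation distance $\delta$ of a random point with $\mathbb E\phi\le1$. The evaluations per node and the total bits are bounded by functions of the seed, with respective means*
$$\mathcal O\Big(\frac{\sigma^2}n+\frac\kappa{nN}\Big)+\tilde{\mathcal O}\big(\kappa^{3/4}+\min\{\kappa,\sqrt{nN\kappa}\}\big)\qquad\text{and}\qquad\mathcal O(nN\lambda^7).$$

***Proof.*** Only $\mathcal O(\log 2n)$ epochs have $\Phi<n$. In these epochs, $\eta W\sigma^2/m\le cn\Phi$.

*Parameters.* At depth $\ell$, we have $\omega^2\le4\eta/(\tau\beta_\ell)$, $|I|=W2^{-\ell}$ and $r\ge\beta_\ell m$. In Line 6, we have $\omega^2\le4\eta^2/\rho^2$ and $|I|=1$. Substituting (3) verifies both values of $v$ in the table. At depth $\ell$,
$$k^2v\le\frac{4nN(\ell+\lambda)^6}{\lambda\,2^\ell}.\tag{14}$$
By (5), either the draws in Line 6 have $s=1$, or $W\ge\kappa$. In the second case they satisfy (14) with $\ell=J$. Count them at depth $J$, so that depth $\ell$ has at most $2^{\ell+1}$ draws.

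*Bits.* For large $C_2$, (14) gives $s=1$ at every depth $\ell\ge\lambda$. These depths need no communication. If $\ell<\lambda$ and $s>1$, then
$$s\le2C_1k^2v=\mathcal O(nN\lambda^52^{-\ell}).$$
Summing over draws, depths and epochs gives $\mathcal O(nN\lambda^7)$ bits.

*Accuracy.* For large $C_2$, every draw has $s\le2^\lambda$. Couple FBSGD with an exact run, draw by draw, until they first differ. By Theorem 2, the probability that they ever differ is at most
$$\mathcal O(\log2n)\sum_{\ell\ge1}2^{\ell+1}\cdot6\cdot2^\lambda\cdot8^{-\ell-\lambda}=\mathcal O(4^{-\lambda}\log2n)\le\delta.$$
By Theorem 1, the exact run ends with $\mathbb E\phi\le1$.

*Evaluations.* An epoch with $\Phi\ge n$ costs $\mathcal O(\sigma^2/\Phi+W)$ per node. These costs sum to $\mathcal O(\sigma^2/n)+\tilde{\mathcal O}(W)$.

In a later epoch, each draw uses $\mathcal O(1)$ public estimates on average. Since $\sum_{\ell\ge1}\lceil\beta_\ell m\rceil\le m+J$ over the $J$ depths, the cost per node is
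$$\mathcal O\big((m+J)W+T\big)=\mathcal O\Big(\frac{\sigma^2}{n\Phi}+JW+4^{-\lambda}\kappa\Big).$$
The first term sums geometrically over the epochs, and the last sums to $\mathcal O(\kappa/(nN))$. The choice of $W$ gives the remaining term. $\square$

***Proof of Theorem 3.*** We prove a slightly more general statement. Suppose only that $\|x^*\|\le D$ and $f(x^*)\le\inf f+\epsilon$. We show that $f(\hat x)\le f(x^*)+1001\epsilon$. Replacing $\epsilon$ by $\epsilon/1002$ then proves the theorem.

Rescale so that $D=\epsilon=1$. The noise parameter becomes $\sigma D/\epsilon$. Let $\phi$ be $f+\frac12\|\cdot\|^2$ minus its minimum value. This function is $1$-strongly convex and $\kappa$-smooth. Comparison with $x^*$ gives
$$\|x^\circ\|^2\le3,\qquad \phi(0)\le2\kappa,\qquad f(x)\le f(x^*)+\phi(x)+\tfrac12.$$
Apply Lemma 1 with $\Phi_0=2\kappa$ and $\delta=0.001$. By Markov's inequality, $\phi(\hat x)\le1000$ with probability at least $0.998$.

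To make the resource bounds deterministic, cap both counts in Lemma 1 at $1000$ times the bounds on their means. Also cap each node at a fraction $2/n$ of the bit cap. Return $0$ if the seed would allow any cap to be exceeded. Markov's inequality, and a Chernoff bound for the uniformly chosen speakers, show that this has probability at most $0.003$.

Each gradient, proposal and vote requires $\mathcal O(N)$ operations. Maintaining the dyadic sums takes $\mathcal O(N)$ amortized operations per step. This gives the arithmetic bound. $\square$

***Proof of Corollary 1.*** Use Gaussian smoothing [24]. Let $\tilde f(x)=\mathbb Ef(x+\alpha z)$ with $z\sim\mathcal N(0,1)$ and $\alpha=\epsilon/(G\sqrt N)$. Then $f\le\tilde f\le f+\epsilon$, and $\tilde f$ is convex and $(G/\alpha)$-smooth.

Treat $(\xi,z)$ as one sample. The gradient $\nabla F(x+\alpha z;\xi)$ is unbiased for $\nabla\tilde f(x)$, and its noise exceeds the original noise by at most $2G$ in norm. By convexity of $t\mapsto e^{t^2}$, it satisfies (2) with parameter $\sigma+2G$.

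Apply the preceding proof to $\tilde f$, with $\kappa\le2\sqrt N(GD/\epsilon)^2$. The term $\kappa/(nN)$ is absorbed by the leading term. $\square$

***Proof of Corollary 2.*** Use inexact proximal steps, as in [25], starting at $x_0=0$. Let $\phi_j$ be $f+\varrho\|\cdot-x_j\|^2$ minus its minimum value. For $j<P$, obtain $x_{j+1}$ by running FBSGD on $\phi_j$ with target expected error $\Delta/P$ and initial bound $1001\Delta$. Take $\delta=0.001/P$.

After rescaling, $\kappa\le3L/\varrho$ and the squared noise parameter is $\sigma^2P/(\varrho\Delta)$. Summing Lemma 1 and imposing caps as above gives the resource bounds.

For accuracy, we may pass to the exact runs at a cost of $0.001$ in probability. We have
$$f(x_{j+1})\le f(x_j)-\phi_j(x_j)+\phi_j(x_{j+1}),\qquad \phi_j(x_j)\le f(x_j)-\inf f.$$
The initial bound is therefore valid as long as the accumulated error $\sum_{i<j}\phi_i(x_{i+1})$ is at most $1000\Delta$. Stop this sum when it first exceeds $1000\Delta$. The stopped sum has mean at most $\Delta$, so stopping occurs with probability at most $0.001$.

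If it does not occur, then $\sum_{j<P}\phi_j(x_j)\le1001\Delta$. Strong convexity gives $\|\nabla f(x_j^+)\|^2\le8\varrho\,\phi_j(x_j)$. Return $x_j$ for a uniform $j$ and apply Markov's inequality, with a large constant in $P$. $\square$

***Proof of Theorem 4.*** We follow the Fisher information approach of [13]. Set
$$R^2=\frac{\sigma^2N}{8K(N+B)},\qquad a=\frac RD\le L,\qquad v=\frac{\sigma^2}{4N}.$$
Take $F(x;\xi)=\frac a2\|x\|^2-\langle\xi,x\rangle$, with $\xi\sim\mathcal N(\vartheta,v)$ and $\vartheta\in[-R/\sqrt N,R/\sqrt N]^N$. These instances satisfy the assumptions, and
$$f(x)-f^*=\frac{\|ax-\vartheta\|^2}{2a}.$$

Give the estimator the seed, the public samples and the samples of node 1. Their Fisher information about $\vartheta$ has trace at most $2KN/v$. Condition on them.

Let $U_i$ be the score of the private samples of node $i$. It is a centered isotropic Gaussian with coordinate variance at most $K/v$. The score of the transcript $\mathcal T$ is $\sum_{i\ge2}\mathbb E[U_i\mid\mathcal T]$.

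The probability of a transcript factors over the nodes' inputs, so these inputs remain independent given $\mathcal T$. The cross terms in the second moment of the score therefore equal $\mathbb E\langle U_i,U_j\rangle=0$. Changing the mean of $U_i$ by a vector $w$ costs at least $v\|w\|^2/(2K)$ in relative entropy. Hence
$$\sum_i\mathbb E\big\|\mathbb E[U_i\mid\mathcal T]\big\|^2\le\frac{2K}v\sum_iI(U_i;\mathcal T)\le\frac{2KB}v,$$
where the last step uses the independence of the $U_i$. The total Fisher trace is at most $2K(N+B)/v=N^2/R^2$.

The van Trees inequality [26] bounds the Bayes squared error below by $N^2$ divided by the sum of the data and prior Fisher traces. The product squared-cosine prior on the cube has trace $\pi^2N^2/R^2$. Every estimator therefore satisfies
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{R^2}{1+\pi^2}\ge\frac{R^2}{11}.$$
Let $\hat\vartheta$ be the projection of $a\hat x$ onto the cube. Its squared error is always at most $4R^2$, and is at most $2a\epsilon$ with probability $0.99$. Thus $R^2/11\le2a\epsilon+0.04R^2$. This gives $\epsilon\ge RD/44$, which implies the stated bound. $\square$
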